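# Order Bounds for Projection-Based Integral Quadratic Constraints: One Transport Speed versus Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the limits of the Legendre-filter stability test of Barreau, Scherer, Gouaisbaut and Seuret for an ordinary differential equation coupled to transport equations. Every valid multiplier and every terminal cost is allowed. With two transport speeds, no filter order is lossless. For an explicit family with two ODE states, four channels, bounded coefficients and stability margin $\eta$, the least order is $(1+o(1))\log(1/\eta)/\log\log(1/\eta)$. The order is also unbounded over retarded systems with five states and four delayed signals. With a single speed, order $6n-1$ certifies every stable system with $n$ ODE states, whatever the delay, the margin and the number of channels. For even $n$, order at least $2n$ can be necessary. The upper bounds are existence results, with multipliers depending on the system.

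## 1. Introduction

Delay systems can be modeled as an Ordinary Differential Equation (ODE) coupled to transport equations. Projecting the distributed state on Legendre polynomials gives a hierarchy of Linear Matrix Inequalities (LMIs) for their stability (Seuret and Gouaisbaut, 2015).

Barreau et al. (2020) recast this method in terms of the Integral Quadratic Constraints (IQCs) with terminal cost of Scherer and Veenman (2018). A filter of order $N$ generates the projections, and a multiplier describes what is known about the filtered signals. They derive two multipliers from Bessel's inequality and propose looking for less conservative ones. Their formulation raises a question: how much conservatism remains at order $N$ when the best possible multiplier is used?

The converse results we are aware of do not answer it. Polynomial Lyapunov functionals are not conservative if their degree is unrestricted (Peet and Bliman, 2011). The closest result, by Bajodek et al. (2022), shows that the Bessel-Legendre LMIs are necessary for retarded systems with one delay, at an order depending on the numerical data. The finite tests based on the delay Lyapunov matrix also have data-dependent sizes (Bajodek et al., 2023; Aleksandrova, 2026). These are upper bounds for particular constructions, so they do not limit what a better inequality could achieve.

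We show that the answer depends on the number of speeds.

- With two speeds, no choice of multipliers makes a fixed order lossless, even in fixed dimensions. For an explicit family, we determine the least order with its leading constant (Theorem 1). The unboundedness persists without boundary reflections (Corollary 1).
- With one speed, the worst-case order is linear in the ODE dimension and independent of all other data (Theorem 2).

Section 2 states the problem and Section 3 translates it to the frequency domain. Sections 4 and 5 treat two speeds and one speed. A discussion and some perspectives follow.

**Notation:** $\mathrm{He}(Y)=Y+Y^*$, where $Y^*$ is the conjugate transpose, and $j^2=-1$. The operator $\mathrm{col}$ stacks its arguments, and $|\cdot|$ is the Euclidean or spectral norm. The Legendre polynomials on $[0,1]$ are $\mathcal L_k$, with $\mathcal L_k(1)=1$ and $\mathcal L_k'=\sum_{i<k}\ell_{ki}\mathcal L_i$. The degree of a polynomial matrix is the largest degree of its entries.

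## 2. Problem Statement

Let $X(t)\in\mathbb R^n$ with $n\ge1$, and $z(x,t)\in\mathbb R^l$ for $x\in[0,1]$. Write $u=z(0,\cdot)$ and $w=z(1,\cdot)$. We consider

$$
\dot X=AX+Bw,\quad y=CX,\qquad z_t=-\Lambda z_x,\quad u=Hw+Ky, \tag{1}
$$

where $\Lambda=\mathrm{diag}(1/h_i)$ and $h_i>0$. In the notation of Barreau et al. (2020), this is the case $m=1$, $F_0=0$, $F_1=-\Lambda$, $K_{\mathscr B}=[\,I\ \ {-H}\,]$. Define

$$
E(s)=\mathrm{diag}(e^{-h_is}),\quad U=(I-HE)^{-1}K,\quad \Delta(s)=sI-A-BE(s)U(s)C .
$$

**Definition 1.** System (1) is *stable* if $\det(I-HE(s))$ is bounded away from zero on a half-plane $\mathrm{Re}\,s\ge-\delta$ with $\delta>0$, and $\Delta(s)$ is invertible for $\mathrm{Re}\,s\ge0$.

These are the classical spectral conditions for exponential stability of the transport part and of the interconnection (Hale and Verduyn Lunel, 1993).

The filter of order $N$ has state $\xi=\mathrm{col}(\Omega_0,\dots,\Omega_N)$, where $\Omega_k=\int_0^1\mathcal L_k(x)z(x,\cdot)\,dx$, and output $\psi=\mathrm{col}(u,w,\xi)$. Its dynamics are

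$$
\dot\Omega_k=\Lambda\Big((-1)^ku-w+\sum_{i<k}\ell_{ki}\Omega_i\Big), \tag{2}
$$

abbreviated as $\dot\xi=A_\Psi\xi+B_\Psi\,\mathrm{col}(u,w)$. The transfer matrix $\Psi(s)$ from $(u,w)$ to $\psi$ is a polynomial of degree $N+1$ in $1/s$. Let $\zeta=\mathrm{col}(\xi,X)$.

**Definition 2.** A *certificate of order $N$* is a triple of real symmetric matrices $(P,M,Z)$ with three properties. First,

$$
\int_0^T\psi^\top M\psi\,dt+\xi(T)^\top Z\xi(T)\ge0 \tag{3}
$$

for all $T\ge0$ and all trajectories of the transport part with zero initial state and arbitrary input $y$. Second,

$$
2\zeta^\top P\begin{bmatrix}A_\Psi\xi+B_\Psi\,\mathrm{col}(u,w)\\ AX+Bw\end{bmatrix}+\psi^\top M\psi<0 \tag{4}
$$

for all nonzero $(\xi,X,u,w)$ with $u=Hw+KCX$. Third,

$$
P\succ\mathrm{diag}(Z,0). \tag{5}
$$

**Remark 1.** These are the hypotheses of Theorem 1 of Barreau et al. (2020), with no structure imposed on $(M,Z)$. Our lower bounds use (3) only for smooth inputs. Our upper bounds establish it for all locally square integrable inputs.

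**Example 1.** Fix $h>0$ with $h\notin\pi\mathbb Z$. Take $h_1=h_2=2\pi$, $h_3=h_4=h$ and $y=X\in\mathbb R^2$. For $\eta\in[0,1]$, let $a=e^{-2\pi\eta}$ and $b=e^{-h\eta}$. The system $\Sigma_\eta$ is

$$
\begin{aligned}
\dot X_1&=-(1+\eta)X_1-2aw_1+\tfrac12(X_2+bw_4),\\
\dot X_2&=-(1+\eta)X_2-2aw_2-2X_1+bw_3,\\
u&=\mathrm{col}\big(X_1+aw_1,\ X_2+aw_2,\ X_1,\ \tfrac12(X_2+bw_4)\big).
\end{aligned}
$$

Introduce the following functions of $p=s+\eta$:

$$
c=\coth\pi p,\qquad \sigma=p+c,\qquad g=2-e^{-hp}.
$$

In the Laplace domain, $u_i=\frac12(1+c)X_i$ for $i=1,2$, and $u_4=X_2/g$. Hence

$$
\Delta=\begin{bmatrix}\sigma&-1/g\\ g&\sigma\end{bmatrix},\qquad
\Delta^{-1}=\frac1{\sigma^2+1}\begin{bmatrix}\sigma&1/g\\-g&\sigma\end{bmatrix}.
$$

Since $\mathrm{Re}\,\sigma>0$ when $\mathrm{Re}\,p>0$, the system is stable for $\eta>0$. It has infinitely many characteristic roots on the line $\mathrm{Re}\,s=-\eta$.

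Our goal is to bound the least order at which a stable system has a certificate.

## 3. Certificates in the Frequency Domain

Let $\Phi=\Psi\,\mathrm{col}(I,E)$. Its nonzero entries are $1$, $e^{-h_is}$ and $\int_0^1\mathcal L_k(x)e^{-h_isx}dx$. Thus $\Phi$ is entire and bounded on the imaginary axis.

The first lemma eliminates the terminal cost. It follows the idea, due to Scherer and Veenman (2018), of recovering a terminal cost from a frequency-domain IQC.

**Lemma 1.** Let (1) be stable and let $(P,M)$ satisfy (4). There is a $Z$ such that $(P,M,Z)$ is a certificate if and only if

$$
(\Phi U)(j\nu)^*\,M\,(\Phi U)(j\nu)\succeq0\qquad\text{for all }\nu\in\mathbb R. \tag{6}
$$

**Proof.** For necessity, apply (3) to a smooth input that vanishes near $t=0$ and is eventually sinusoidal. Divide by $T$ and let $T\to\infty$. Since $\xi$ is bounded, this gives (6) for $\nu\ne0$, and hence for all $\nu$.

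For sufficiency, choose $\varepsilon>0$ such that (4) also holds for $P-2\varepsilon I$. Take a trajectory as in (3) on $[0,T]$ and any value $X(T)$. Continue it after time $T$ with the closed-loop dynamics (1). All signals are square integrable and $\zeta\to0$.

Parseval's theorem and (6) give $\int_0^\infty\psi^\top M\psi\,dt\ge0$. Integrating (4) over $[T,\infty)$ then gives

$$
\int_0^T\psi^\top M\psi\,dt+\zeta(T)^\top(P-2\varepsilon I)\zeta(T)\ge0\qquad\text{for every }X(T).
$$

The zero trajectory shows that the $X$-block of $P-\varepsilon I$ is positive definite. We can therefore define $Z$ by $\xi^\top Z\xi=\min_X\zeta^\top(P-\varepsilon I)\zeta$. Both (3) and (5) follow. $\square$

Let $\Xi(s)$ be the $\xi$-block of $\Phi UC$. The next lemma also eliminates $M$. It amounts to testing on exponential states, as done for the complete Lyapunov functional by Aleksandrova (2026).

**Lemma 2.** Let (1) be stable, and consider matrices $F=P_0+P_1\Xi$ with $P_0,P_1$ real and $P_0$ symmetric.

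1. If a certificate of order $N$ exists, some such $F$ satisfies $\mathrm{He}(F^*\Delta)\succ0$ on the imaginary axis.
2. If $C=I$, $K$ is injective, and some such $F$ satisfies $\mathrm{He}(F^*\Delta)\succeq\delta I$ on that axis with $\delta>0$, then a certificate of order $N$ exists.

**Proof.** Let $[\,P_1\ P_0\,]$ be the last block row of $P$. Take $X\in\mathbb C^n$ and $\psi=(\Phi U)(j\nu)CX$. The column in (4) equals $j\nu\zeta-\mathrm{col}(0,\Delta X)$. The Hermitian extension of the left side of (4) is therefore

$$
-X^*\mathrm{He}(F^*\Delta)X+\psi^*M\psi .
$$

Together with (6), this proves the first claim.

For the second, $X=K^+(u-Hw)$ is a linear function of $\psi$, where $K^+$ is a left inverse. Take the $\xi$-block of $P$ to be zero, and define $M$ so that the left side of (4) equals $-\varepsilon|\psi|^2$. The same identity gives (6) for small $\varepsilon>0$, and Lemma 1 applies. $\square$

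## 4. The Projection Methodology with Two Speeds

In this section, $\Gamma\ge1$ denotes a constant that may change from line to line. It depends only on $h$, as do the constants in $O(\cdot)$.

### 4.1 General idea

For $\Sigma_\eta$, the matrix $F\Delta^{-1}$ has poles at distance $\eta$ from the imaginary axis. If its Hermitian part is nonnegative on the axis, its residues must be almost Hermitian. The eigenvectors of $\Delta$ involve $g$, which changes substantially between consecutive poles. At high frequency, the filter supplies only slowly varying coefficients, and these cannot follow that change.

Let $\mathcal F_{N,\eta}$ be the space of $2\times2$ matrices whose rows are real linear combinations of the transfer rows, in $\Sigma_\eta$, from $X$ to

$$
X_1,\ X_2,\ u_1,\ u_2,\ u_4\ \text{ and the entries of }\xi. \tag{7}
$$

It contains the matrices $F$ of Lemma 2. The signals $u_i$ and the case $\eta=0$ will be needed in Section 4.3.

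**Proposition 1.** There is $\Gamma_0$, depending only on $h$, with the following property. Let $d=N+2$ and $0\le\eta\le\eta_*:=(\Gamma_0d)^{-d}$. If $F\in\mathcal F_{N,\eta}$ and $\mathrm{He}(F^*\Delta)\succeq0$ almost everywhere on the imaginary axis, then $F=0$.

**Proof.** We use a large constant $L$, which is fixed before $\Gamma_0$.

*Step 1: division by $\Delta$.* Each row of $F$ has the form

$$
(\alpha_1+\alpha_2c+\alpha_3g,\ \ \alpha_4+\alpha_5c+\alpha_6/g),
$$

where the $\alpha_i$ are polynomials of degree at most $N+1$ in $1/s$. Subtracting $(\alpha_2,\alpha_5)\Delta$ removes $c$. Thus

$$
Y:=F\Delta^{-1}=Y_0(1/s)+s\tilde F\Delta^{-1},\qquad
\tilde F=\begin{bmatrix}f_{11}+f_{12}g&f_{13}+f_{14}/g\\ f_{21}+f_{22}g&f_{23}+f_{24}/g\end{bmatrix}.
$$

Here $Y_0$ and $f=(f_{ik})$ are polynomials of degree at most $d$ in $1/s$. The constant term of row $i$ of $Y_0$ is $-(f_{i1}(0),f_{i3}(0))$. Let $\mu$ be the largest modulus of a coefficient of $f$.

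For small $\eta$, the matrix $\Delta^{-1}$ is holomorphic and uniformly bounded on a fixed disc around $s=0$. Moreover, $Y$ is holomorphic at $0$. For $\eta=0$ this holds because $F$ has at most a simple pole there and $\Delta^{-1}=O(s)$.

The nonconstant part of $Y_0$ therefore cancels the principal part of $s\tilde F\Delta^{-1}$. Cauchy's estimates give

$$
|Y_0(1/s)|\le\Gamma^d\mu\qquad\text{for }|s|\ge1 .
$$

In particular, it suffices to show that $\mu=0$.

*Step 2: the residues are almost Hermitian.* Let $\varsigma=\pm1$ and let $k$ be a large integer. The equation $\nu-\cot\pi\nu=\varsigma$ has one solution $\nu=\nu_k^\varsigma$ in $(k,k+1)$, and $\nu=k+O(1/k)$.

At $p=j\nu$ we have $\sigma=j\varsigma$, and $\sigma'=1+\pi(1+\cot^2\pi\nu)$ is positive and of order $k^2$. On a disc of radius $r_k=1/(\Gamma k^2)$ around this point, $\sigma''=O(k^3)$. Hence $|\sigma-j\varsigma|$ is at most $1$ on the disc and comparable to $k^2|p-j\nu|$. So $\Delta^{-1}$ has a single simple pole in the disc and is $O(1)$ on its boundary.

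Put $s_0=-\eta+j\nu$. By Cauchy's estimate and the maximum principle,

$$
Y(s)=\frac R{s-s_0}+Y_1(s),\qquad |Y_1(s)|\le\Gamma^dk\mu\quad\text{for }|s-s_0|\le r_k .
$$

Assume $2L\eta_*\le r_k$. Apply $\mathrm{He}(Y)\succeq0$ at $s=j(\nu+t)$ with $t=\pm L\eta_*$. For every unit vector $x$,

$$
\eta\,\mathrm{Re}(x^*Rx)+t\,\mathrm{Im}(x^*Rx)\ge-(\eta^2+t^2)\Gamma^dk\mu .
$$

Using both signs of $t$ gives $|R-R^*|\le2|R|/L+\Gamma^dkL\eta_*\mu$.

For a constant vector $f\in\mathbb C^8$ and $|\lambda|=1$, put $g=2-\lambda$ and

$$
\mathcal R_\varsigma(f,\lambda)=j\tilde F\begin{bmatrix}1\\ j\varsigma g\end{bmatrix}\begin{bmatrix}1&-j\varsigma/g\end{bmatrix}.
$$

The formula for $\Delta^{-1}$ gives $2\sigma'R=-js_0\,\mathcal R_\varsigma(f(1/s_0),e^{-jh\nu})$. Divide by $\nu$ and replace $s_0$ by $j\nu$, at a cost of at most $\Gamma^d\eta\mu$. With $f_\nu=f(1/(j\nu))$, we obtain

$$
\big|(\mathcal R_\varsigma-\mathcal R_\varsigma^*)(f_\nu,e^{-jh\nu})\big|\le\frac\Gamma L|f_\nu|+\Gamma^dk^2L\eta_*\mu\qquad\text{at }\nu=\nu_k^\varsigma. \tag{8}
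$$

*Step 3: three consecutive pairs of poles.* We claim that, for all $f\in\mathbb C^8$ and $|\lambda|=1$,

$$
|f|\le\Gamma\max_{\varsigma=\pm1,\ i=0,1,2}\big|(\mathcal R_\varsigma-\mathcal R_\varsigma^*)(f,\lambda e^{-jhi})\big|. \tag{9}
$$

By compactness, it suffices to show that $f=0$ when all six matrices $\mathcal R_\varsigma$ are Hermitian. With $\beta_i=j(f_{i1}+j\varsigma f_{i4})$ and $\gamma_i=j(f_{i2}+j\varsigma f_{i3})$,

$$
\mathcal R_\varsigma=\begin{bmatrix}\beta_1+\gamma_1g&-j\varsigma(\beta_1/g+\gamma_1)\\ \beta_2+\gamma_2g&-j\varsigma(\beta_2/g+\gamma_2)\end{bmatrix}.
$$

Since $h\notin\pi\mathbb Z$, the three values of $g$ are distinct points of the circle $|g-2|=1$. They are not collinear, and neither are their reciprocals. Reality of the diagonal entries thus forces $\gamma_1=\beta_2=0$.

The off-diagonal condition becomes $\gamma_2|g|^2=j\varsigma\bar\beta_1$. Among three distinct points of this circle, $|g|$ takes at least two values. Hence $\gamma_2=\beta_1=0$. As this holds for both signs $\varsigma$, we get $f=0$.

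*Step 4: a frequency where $f$ varies slowly.* Parametrize $\nu\in[Ld,3Ld]$ by $1/\nu=(2+\tau)/(3Ld)$ with $|\tau|\le1$. Then $\varphi(\tau)=f_\nu$ is a polynomial of degree at most $d$. Suppose $\mu>0$. Let $\tau_*$ maximize $(1-\tau^2)^d|\varphi(\tau)|$, and let $\nu_*$ be the corresponding frequency.

Chebyshev's inequality gives $\max_{|\tau|\le1}|\varphi|\le4^d\max_{|\tau|\le1/2}|\varphi|$. Therefore

$$
(1-\tau_*^2)^d|\varphi(\tau_*)|\ge(3/16)^d\max_{|\tau|\le1}|\varphi| .
$$

This implies $1-\tau_*^2\ge3/16$. The coefficients of $\varphi$ are at most $\Gamma^d\max|\varphi|$, so substituting $\tau=3Ld/\nu-2$ also gives

$$
m:=|f_{\nu_*}|\ge(\Gamma Ld)^{-d}\mu. \tag{10}
$$

If $|\nu-\nu_*|\le3$, then $|\tau-\tau_*|=O(1/(Ld))$. Over this range, the weight $(1-\tau^2)^d$ changes by a factor $1+O(1/L)$. Bernstein's inequality, applied to the polynomial $(1-\tau^2)^d\varphi$ of degree at most $3d$, then yields $|f_\nu-f_{\nu_*}|\le\Gamma m/L$.

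Take $k=\lfloor\nu_*\rfloor$. At the six frequencies $\nu_{k+i}^\varsigma$ with $i=0,1,2$, we have $e^{-jh\nu}=e^{-jh(k+i)}+O(1/L)$. Combining (8) with (9) for $f_{\nu_*}$ gives

$$
m\le\frac\Gamma Lm+\Gamma^dL^3d^2\eta_*\mu .
$$

Fix $L$ so that the first term is at most $m/2$. By (10), $\eta_*\ge(\Gamma d)^{-d}$, which is false for large $\Gamma_0$. Since $d\ge2$ and $k\le3Ld$, a large $\Gamma_0$ also ensures the condition $2L\eta_*\le r_{k+i}$ of Step 2. Hence $\mu=0$. $\square$

### 4.2 The least order for Example 1

**Theorem 1.** Fix $h>0$ with $h\notin\pi\mathbb Z$. There are constants $\Gamma_0,\Gamma_1$ such that the following holds for $0<\eta\le1$.

1. If $\eta\le(\Gamma_0(N+2))^{-(N+2)}$, then $\Sigma_\eta$ has no certificate of order $N$.
2. If $N\ge3$ and $\eta\ge(\Gamma_1/N)^N$, then $\Sigma_\eta$ has a certificate of order $N$.

Consequently, the least order of a certificate is

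$$
(1+o(1))\,\frac{\log(1/\eta)}{\log\log(1/\eta)}\qquad\text{as }\eta\to0 .
$$

**Proof.** The first claim follows from Lemma 2 and Proposition 1. We prove the second.

*Step 1: construction.* Let $\theta=(\log2)/h$, so that $g$ vanishes at $p=-\theta$. Write

$$
\sigma=(p+\theta)+\big(c(p)-c(-\theta)\big)+\sigma(-\theta).
$$

The middle term is a constant multiple of $(1-e^{-2\pi(p+\theta)})/(1-e^{-2\pi p})$, and $g=2(1-e^{-h(p+\theta)})$. Using $X_2=gu_4$ for the last term, we find real constants $\kappa_i$, independent of $\eta$, such that

$$
\frac{gX_1+\sigma X_2}{p+\theta}=X_2+\sum_{i=2}^4\kappa_i\Big(\int_0^{h_i}e^{-(\eta+\theta)\tau}e^{-s\tau}d\tau\Big)u_i. \tag{11}
$$

Replace each kernel $e^{-(\eta+\theta)\tau}$ by its Taylor polynomial of degree $N$, corrected by a cubic so that values and first derivatives match at both endpoints. The error in the $C^3$ norm is at most $\delta_N=(\Gamma/N)^N$.

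Put $s=j\nu$ and $\omega=1+|\nu|$. Three integrations by parts show that the transfer row in (11) changes by a row $\epsilon$ with

$$
|\epsilon|\le\Gamma\delta_N(1+|c|)/\omega^3 .
$$

Let $e_2=\mathrm{col}(0,1)$, let $L$ be a large constant, and set

$$
F=I+\frac L\eta\,e_2\Big(\frac{(g,\ \sigma)}{p+\theta}+\epsilon\Big).
$$

This has the form required in Lemma 2, with $P_0=I+(L/\eta)e_2e_2^\top$.

*Step 2: positivity.* Assume $L\delta_N\le\eta$. We have

$$
Y=F\Delta^{-1}=\Delta^{-1}+\frac L\eta\Big(\frac{e_2e_2^\top}{p+\theta}+e_2\,\epsilon\,\Delta^{-1}\Big).
$$

Put $S=1+|\sigma|^2$. Since $1\le|g|\le3$ and $1+|c|\le\Gamma\omega\sqrt S$,

$$
x^*\mathrm{He}(Y)x\ge D|x|^2+W|x_2|^2-2V|x||x_2|,
$$

where

$$
D=\frac{2S\,\mathrm{Re}\,\sigma}{|\sigma^2+1|^2},\qquad W=\frac L{\Gamma\eta\omega^2},\qquad V=\Gamma\,\frac{1+S/\omega^2}{|\sigma^2+1|}.
$$

Next, $\mathrm{Re}\,\sigma\ge\mathrm{Re}\,c=\frac12\tanh(2\pi\eta)(1+|c|^2)$. The identity $\sigma=p+c$ implies

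$$
\Gamma(1+|c|^2)\ge\max\{\omega^2/S,\ S/\omega^2\}.
$$

It follows that

$$
DW\ge\frac L\Gamma\,\frac{\max\{1,\ S^2/\omega^4\}}{|\sigma^2+1|^2}.
$$

For a large fixed $L$, this is at least $2V^2$. Hence $\mathrm{He}(Y)\succeq\frac D2I$. Since $|\sigma^2+1|\le S$, we also have $D\ge\eta/(\Gamma\omega^2)$.

For fixed $\eta>0$, the function $\omega|\Delta^{-1}|$ is bounded on the axis. So $\mathrm{He}(F^*\Delta)=\Delta^*\mathrm{He}(Y)\Delta$ is uniformly positive definite, and Lemma 2 gives a certificate. The condition $L\delta_N\le\eta$ holds for a suitable $\Gamma_1$.

Both thresholds have the form $\log(1/\eta)=N\log N+O(N)$, which gives the asymptotic formula. $\square$

### 4.3 Application to retarded systems

Example 1 has boundary reflections. They can be removed at the price of three more states.

**Corollary 1.** Fix $h>0$ with $h\notin\pi\mathbb Z$. For every $N$, there is a stable system (1) with $n=5$, $l=4$, $H=0$, $K=I$ and delays $(2\pi,2\pi,h,h)$ that has no certificate of order $N$.

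**Proof.** In $\Sigma_\eta$, keep the equations for $X_1,X_2$ and $u_3$. For $i=1,2,4$, replace the boundary condition, written $u_i=v_i$, by $\varepsilon\dot u_i=-u_i+v_i$, and regard $u_i$ as an ODE state. Eliminating these three states, which is possible for $\mathrm{Re}\,s\ge0$, gives

$$
\Delta_\varepsilon=\begin{bmatrix}\sigma_\varepsilon&-1/g_\varepsilon\\ g&\sigma_\varepsilon\end{bmatrix},\quad
\sigma_\varepsilon=p+\frac{1+\varepsilon s+e^{-2\pi p}}{1+\varepsilon s-e^{-2\pi p}},\quad
g_\varepsilon=2-\frac{e^{-hp}}{1+\varepsilon s}.
$$

Fix $\eta>0$. On $\mathrm{Re}\,s\ge0$, the matrix $\Delta_\varepsilon-sI$ is bounded uniformly in $\varepsilon$, and $\Delta_\varepsilon\to\Delta$ locally uniformly. The new system is therefore stable for small $\varepsilon$.

Suppose all these stable systems have certificates of order $N$. Apply Lemma 2 to vectors satisfying the three added equations. This gives $\mathrm{He}(F^*\Delta_\varepsilon)\succ0$, where the rows of $F$ combine the transfer rows from $(X_1,X_2)$ to the signals (7).

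Normalize the coefficient matrix of $F$ to have norm one, and pass to a subsequential limit as $(\eta,\varepsilon)\to0$. The limit belongs to $\mathcal F_{N,0}$ and vanishes by Proposition 1.

It remains to see that the transfer rows (7) are linearly independent for $\eta=0$. The two entries of a linear combination are

$$
\alpha_1+\frac{\beta_1+\hat q_1(s)}{1-e^{-2\pi s}}+\hat q_3(s),\qquad
\alpha_2+\frac{\beta_2+\hat q_2(s)}{1-e^{-2\pi s}}+\frac{\beta_4+\hat q_4(s)}{g(s)},
$$

where $\hat q_i$ is the Laplace transform of a polynomial $q_i$ on $[0,h_i]$.

If both entries vanish, each numerator vanishes at all zeros of its denominator. These are $jk$, respectively $-\theta+2\pi jk/h$, for $k\in\mathbb Z$. The Riemann-Lebesgue lemma gives $\beta_i=0$. Uniqueness of Fourier coefficients gives $q_1=q_2=q_4=0$. Finally $\alpha_1=\alpha_2=0$ and $q_3=0$. This contradicts the normalization. $\square$

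## 5. The Projection Methodology with One Speed

**Theorem 2.** Assume that all $h_i$ are equal.

1. Every stable system (1) has a certificate of order $6n-1$.
2. For every even $n$, there is a stable system with $l=1$, $H=0$ and $K=1$ that has no certificate of order $N\le2n-1$.

We rescale time so that $h_i=1$. The filter is then the scalar filter tensored with $I_l$.

### 5.1 Two preliminary lemmas

Let $Q_k$ be the monic Padé denominator of degree $k$ for $e^{-s}$. Up to scaling, it is the only nonzero polynomial of degree at most $k$ with $Q_k(-s)-Q_k(s)e^{-s}=O(s^{2k+1})$, and $Q_k(0)\neq0$. The link between Legendre projections and Padé approximants is known; see Scholl (2026) and the references there. We need it in the following form, with $J=\mathrm{diag}(1,-1)$.

**Lemma 3.** Let $l=1$ and $N=2q-1$. There are an invertible constant matrix $T$ and a real $2\times2$ matrix $\Theta$, polynomial of degree $q$ in $1/s$, such that

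$$
T\Psi=\mathrm{col}(\Theta,s^{-1}\Theta,\dots,s^{-q}\Theta),\quad
\Theta(-s)^\top J\Theta(s)=J,\quad
\Theta\begin{bmatrix}1\\ e^{-s}\end{bmatrix}=O(s^q).
$$

**Proof.** Define

$$
\Theta_0(s)=s^{-q}\begin{bmatrix}Q_q(-s)&-Q_q(s)\\ sQ_{q-1}(-s)&-sQ_{q-1}(s)\end{bmatrix}.
$$

The matrix $\Theta_0(\infty)$ is invertible, and we set $\Theta=\Theta_0(\infty)^{-1}\Theta_0$. The third property is immediate. Direct multiplication gives

$$
\Theta_0(-s)^\top\begin{bmatrix}0&1\\1&0\end{bmatrix}\Theta_0(s)=(-1)^qs^{1-2q}\big(Q_q(s)Q_{q-1}(-s)-Q_{q-1}(s)Q_q(-s)\big)J .
$$

The polynomial in parentheses has degree $2q-1$ and is $O(s^{2q-1})$. So the right side is a nonzero constant multiple of $J$. Comparing with its value at infinity proves the second property.

Consider the rows $r$ of degree at most $2q$ in $1/s$ for which $r\,\mathrm{col}(1,e^{-s})$ has no pole at $0$. Such a row is determined by its second entry and the constant term of its first entry. These rows thus form a space of dimension $2q+2$. The rows of $\Psi$, and those of $s^{-i}\Theta$ for $0\le i\le q$, are two independent families of that size in this space. This gives $T$. $\square$

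The next lemma is the source of the linear bound. Its last step uses the reciprocal polynomial of the Schur-Cohn test.

**Lemma 4.** Let $G(t)$ be a proper complex rational $l\times l$ matrix of McMillan degree at most $n$. Assume that $G(t_0)$ has spectral radius less than one for some real $t_0$. Take finitely many real $t_a$ that are not poles, vectors $w_a$, and $u_a=G(t_a)w_a$. If

$$
\sum_at_a^k(u_au_a^*-w_aw_a^*)=0\qquad\text{for }0\le k\le6n-2,
$$

then there is an $l\times l$ polynomial matrix $\rho$ of degree at most $3n-1$, with $\det\rho\not\equiv0$, such that $\rho(t_a)u_a=\rho(t_a)w_a=0$ for all $a$.

**Proof.** Put $\kappa=3n-1$ and $S=\mathrm{diag}(t_a)$. For a row $r(t)$, write $r[w]=(r(t_a)w_a)_a$, and likewise $r[u]$. The hypothesis says that $|r[w]|=|r[u]|$ for polynomial rows of degree at most $\kappa$. Call such a row *null* if these vectors vanish.

Let $\mathcal V\subset\mathbb C(t)^{1\times l}$ be maximal among the subspaces over $\mathbb C(t)$ that are spanned by null rows and satisfy $\mathcal VG\subset\mathcal V$. We must show that $\delta=l-\dim\mathcal V$ is zero. Suppose $\delta\ge1$.

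*Step 1: passing to the quotient.* Let $\mathcal V_0$ consist of the polynomial rows in $\mathcal V$. Let $W_0=\{r[w]:r\in\mathcal V_0\}$, and define $U_0$ likewise. Both spaces are invariant under $S$.

Express $r\in\mathcal V_0$ in a basis of null rows and remove the polynomial parts of its rational coefficients. The result is a row in $\mathcal V_0$ of degree less than $\kappa$, with the same $r[w]$ and $r[u]$. Consequently $\dim U_0=\dim W_0$.

If a row $r\in\mathcal V$ has no pole at any $t_a$, clearing denominators shows that $r[w]\in W_0$. Applying this to $rG$ for $r\in\mathcal V_0$ gives $U_0\subset W_0$. Hence $U_0=W_0$.

Let $\Pi$ be the orthogonal projector onto $W_0^\perp$. It commutes with $S$. Minimizing over rows of $\mathcal V_0$ of degree at most $\kappa$ gives

$$
|\Pi\,r[w]|=|\Pi\,r[u]|\qquad\text{whenever }\deg r\le\kappa. \tag{12}
$$

*Step 2: a chain of rows of low degree.* Let $\mathcal E$ be the complex vector space of classes, modulo $\mathcal V$, of polynomial rows of degree at most $2n-1$. Some $\delta$ coordinate rows are independent modulo $\mathcal V$, so $\dim\mathcal E\ge2n\delta$.

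For polynomial $r$, a minimal realization of $G$ shows that the strictly proper part of $rG$ lies in a fixed space of dimension at most $n$. Since $G$ is proper, the condition $eG\in\mathcal E$ therefore has codimension at most $n$ in $\mathcal E$. As $(2\delta-1)n<2n\delta$, there is $e\ne0$ with $eG^i\in\mathcal E$ for $0\le i\le2\delta-1$.

Choose representatives $E_i$ of $eG^i$ of degree at most $2n-1$, and put $x_i=\Pi E_i[w]$. Then $\Pi E_i[u]=x_{i+1}$. Let $b,b'$ be polynomials of degree at most $n$. By (12) and polarization,

$$
\langle b(S)x_i,\ b'(S)x_{i'}\rangle\ \text{ depends on }(i,i')\text{ only through }i-i'. \tag{13}
$$

*Step 3: new null rows.* Let $m\le\delta$ be the dimension over $\mathbb C(t)$ of the cyclic subspace generated by $e$. The minimal polynomial of $e$ divides $\det(\lambda I-G(t))$. After multiplication by the pole polynomial of $G$, this determinant is a polynomial of degree at most $n$ in $t$. By Gauss's lemma, we can write the minimal polynomial as $\sum_{k=0}^mb_k(t)\lambda^k$ with polynomials $b_k$ of degree at most $n$.

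For $0\le i<m$ we then have $\sum_kb_k(S)x_{i+k}=0$. Let $\bar b_k$ have the conjugate coefficients. Expanding the squares, and using $S=S^*$ and (13), gives

$$
\Big|\sum_k\bar b_k(S)x_{i+m-k}\Big|^2=\Big|\sum_kb_k(S)x_{i+k}\Big|^2=0 .
$$

So the row $r_i=\sum_k\bar b_kE_{i+m-k}$, of degree at most $\kappa$, satisfies $r_i[w]\in W_0$. By Step 1, it becomes null after subtracting a row of $\mathcal V_0$.

Modulo $\mathcal V$, we have $r_i=eG^iG^\sharp$ with $G^\sharp=\sum_k\bar b_kG^{m-k}$. For real $t$ near $t_0$ with $b_m(t)\ne0$,

$$
G^\sharp(t)=\bar b_m(t)\prod_{k=1}^m\big(I-\bar\lambda_kG(t)\big),
$$

where the $\lambda_k$ are eigenvalues of $G(t)$. This matrix is invertible. Hence the $r_i$ span the cyclic subspace modulo $\mathcal V$. Adding them to $\mathcal V$ contradicts maximality. $\square$

### 5.2 Proof of the upper bound

Let $q=3n$ and $N=2q-1$. Stability implies that $H$ has spectral radius less than one. It also implies that the matrix

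$$
\begin{bmatrix}j\nu I-A&-\alpha B\\-KC&I-\alpha H\end{bmatrix} \tag{14}
$$

is invertible at $\alpha=e^{-j\nu}$, for every real $\nu$.

*Step 1: separation.* Call $\psi=\mathrm{col}(u,w,\xi)$ a *plant vector* of frequency $\nu\in\mathbb R$ if, for some $X$,

$$
j\nu\xi=A_\Psi\xi+B_\Psi\,\mathrm{col}(u,w),\quad j\nu X=AX+Bw,\quad u=Hw+KCX .
$$

By (14), $\psi=0$ forces $X=0$. Plant vectors of frequency $\infty$ are the vectors $\mathrm{col}(Hw,w,0)$.

*Delay vectors* are the vectors $\Phi(j\nu)u$ at frequency $\nu$, and $\mathrm{col}(u,\lambda u,0)$ with $|\lambda|=1$ at frequency $\infty$. The unit vectors of each kind form a compact set invariant under conjugation.

We use the strict Kalman-Yakubovich-Popov lemma in the following form, which needs no assumption on $(\mathcal A,\mathcal B)$ (Balakrishnan and Vandenberghe, 2003; Iwasaki and Hara, 2005). Let a Hermitian form in $(\zeta,w)$ be negative on every nonzero pair such that $\zeta=0$ or $j\nu\zeta=\mathcal A\zeta+\mathcal Bw$ for some real $\nu$. Then adding $2\,\mathrm{Re}\,\zeta^*P(\mathcal A\zeta+\mathcal Bw)$ makes it negative definite for some Hermitian $P$, which can be taken real for real data.

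Consider the convex hulls of the matrices $\psi\psi^*$ over unit plant vectors and over unit delay vectors. Suppose they are disjoint. Both consist of matrices of trace one, so some Hermitian form $M$ is negative on nonzero plant vectors and positive on nonzero delay vectors. We may replace $M$ by its real part. The lemma just quoted gives (4), and Lemma 1 gives a certificate.

It remains to exclude an identity between finite sums

$$
\sum_a\psi_a\psi_a^*=\sum_b\psi_b\psi_b^*\ne0, \tag{15}
$$

where $a$ indexes plant vectors and $b$ indexes delay vectors.

*Step 2: moments.* Put $v(\nu)=\mathrm{col}\big((j\nu)^{-i}\big)_{0\le i\le q}$ for $\nu\neq0$, including $\nu=\infty$, and $v(0)=\mathrm{col}(0,\dots,0,1)$. We claim that every vector in (15) satisfies

$$
(T\otimes I_l)\psi=v(\nu)\otimes\vartheta,\qquad \vartheta=\mathrm{col}(\vartheta',\vartheta'')\in\mathbb C^{2l}.
$$

We compute $[\vartheta]:=\vartheta'\vartheta'^*-\vartheta''\vartheta''^*$ along the way.

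- For $\nu\ne0$, Lemma 3 gives $\vartheta=(\Theta(j\nu)\otimes I_l)\,\mathrm{col}(u,w)$ and $[\vartheta]=uu^*-ww^*$. This is zero for delay vectors.
- For delay vectors at $\nu=0$, the representation and $[\vartheta]=0$ follow by taking limits, using the third property in Lemma 3.
- For plant vectors at $\nu=0$, equation (2) with $k=0$ gives $u=w$. Then (14) gives $u=w=0$, so $\xi\in\ker A_\Psi$. For the scalar filter this kernel is one-dimensional, and it is the range of the leading coefficient $A_\Psi^NB_\Psi$. The representation thus holds with $\vartheta$ in the range of $\Theta_{\rm top}\otimes I_l$, where $\Theta_{\rm top}$ is the coefficient of $s^{-q}$ in $\Theta$. Lemma 3 gives $\Theta_{\rm top}^\top J\Theta_{\rm top}=0$, so again $[\vartheta]=0$.

Choose a small real $\alpha$ such that (14) is invertible at all finite $\nu_a$. This is possible because its determinant is a nonzero polynomial in $\alpha$. Put $u'=u-\alpha w$ and $w'=w-\alpha u$.

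The plant equations become $u_a'=G(j\nu_a)w_a'$. Here $G$ has McMillan degree at most $n$ and no pole at any $j\nu_a$. Its value $G(\infty)=(H-\alpha I)(I-\alpha H)^{-1}$ has spectral radius less than one. Also,

$$
u'u'^*-w'w'^*=(1-\alpha^2)(uu^*-ww^*).
$$

Choose a real $\nu_*\ne0$ that is not a frequency in (15) and such that $j\nu_*$ is not a pole of $G$. Set $t=\nu/(\nu-\nu_*)$. As a function of $t$, the matrix $G$ is proper, and $t=1$ corresponds to $\nu=\infty$.

Up to a nonzero scalar, $v(\nu)$ is a fixed invertible linear image of $\mathrm{col}(1,t,\dots,t^q)$. Absorb that scalar into $\vartheta$, $u$ and $w$. Identity (15) becomes

$$
\sum_at_a^k\vartheta_a\vartheta_a^*=\sum_bt_b^k\vartheta_b\vartheta_b^*,\qquad0\le k\le2q. \tag{16}
$$

*Step 3: the two sides agree at each frequency.* Subtract the diagonal blocks in (16). By Step 2, Lemma 4 applies to the vectors $(u_a',w_a')$ with $\nu_a\ne0$. Let $\rho$ be the matrix it provides.

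The matrix $\hat\rho(t)=I_2\otimes t\rho(t)$ is nonsingular and has degree at most $q$. It satisfies $\hat\rho(t_a)\vartheta_a=0$ for every $a$, since the factor $t$ handles $\nu_a=0$. By (16), $\sum_b|\hat\rho(t_b)\vartheta_b|^2=0$ as well.

We now use the standard flatness argument from moment problems. Every polynomial row $r$ is congruent, modulo the rows of $\hat\rho$, to a row of degree less than $q$. Indeed, subtract the polynomial part of $r\hat\rho^{-1}$ multiplied by $\hat\rho$. Hence

$$
\sum_a|r(t_a)\vartheta_a|^2=\sum_b|r(t_b)\vartheta_b|^2
$$

for rows $r$ of every degree. By interpolation, the two sums in (15) agree at each frequency separately.

At a finite frequency, plant vectors and delay vectors form two subspaces. They intersect trivially by (14), so the common sum is zero. At infinity, let $W$ be the $w$-block of the common sum. Comparing the $u$-blocks gives $HWH^\top=W$, so $W=0$ and this sum also vanishes. This contradicts (15). $\square$

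### 5.3 Proof of the lower bound

Let $n=2r$. The argument of $\varkappa(\nu)=Q_{n-1}(-j\nu)e^{j\nu/2}$ is strictly increasing and unbounded for large $\nu$. In that range, choose

$$
0<\tau_0<\omega_1<\tau_1<\dots<\omega_r<\tau_r
$$

with $\varkappa(\tau_i)$ real and $\varkappa(\omega_i)$ purely imaginary.

Put $a_0(s)=\prod_i(s^2+\omega_i^2)$ and $a(s)=a_0(s-\varepsilon)$, with $\varepsilon>0$ small. Let $(A,B,C)$ be a minimal realization of

$$
\frac{b(s)}{a(s)}=-2\varepsilon\sum_{i=1}^r\Big(\frac{e^{j\omega_i}}{s-\varepsilon-j\omega_i}+\frac{e^{-j\omega_i}}{s-\varepsilon+j\omega_i}\Big).
$$

*Step 1: stability.* The characteristic function $\chi=a-be^{-s}$ satisfies

$$
\chi(j\omega_i+\varepsilon x)=\varepsilon\,a_0'(j\omega_i)\,(x+1+o(1)), \tag{17}
$$

locally uniformly in $x\in\mathbb C$ as $\varepsilon\to0$. Any zeros in the closed right half-plane must approach the points $\pm j\omega_i$. There is exactly one zero near each of these points, and its real part is $-\varepsilon+o(\varepsilon)$. So the system is stable.

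*Step 2: a curve meeting the plant and the delay alternately.* Choose a real polynomial $Q$ of degree at most $n-1$ such that

$$
\phi(s):=Q(-s)\chi(s)e^{s/2}-Q(s)\chi(-s)e^{-s/2}=O(s^{2n-1}).
$$

Since $\phi$ is odd, this imposes $n-1$ linear conditions. At $\varepsilon=0$, their solution space is spanned by $Q_{n-1}$. We can thus arrange that $Q\to Q_{n-1}$ as $\varepsilon\to0$.

Define $u(s)=Q(s)a(-s)+Q(-s)b(s)$ and $w(s)=u(-s)$. Direct expansion gives

$$
w-e^{-s}u=e^{-s/2}\phi,\qquad au-bw=Q(s)\big(a(s)a(-s)-b(s)b(-s)\big).
$$

So, at $s=j\nu$, the pair $(u,w)$ lies on the graph of the delay when $\phi=0$, and on the graph of the plant when $|b/a|=1$.

As $\varepsilon\to0$, the real function $\phi(j\nu)/(2j)$ tends to $a_0(j\nu)\,\mathrm{Im}\,\varkappa(\nu)$. It therefore has a zero near each $\tau_i$.

Now put $\nu=\omega_i+\varepsilon x$ with $x$ real. By (17), $\phi(j\nu)/\varepsilon$ tends to a nonzero multiple of $x$, while $|b/a|\to2/\sqrt{1+x^2}$. This gives a delay point near $x=0$, between two plant points near $x=\pm\sqrt3$. At these plant points $\phi\ne0$, so $(u,w)\ne0$.

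We have found $4r+1=2n+1$ positive frequencies. They alternate between delay points and plant points, starting with a delay point.

*Step 3: too many sign changes.* Suppose there is a certificate of order $N\le2n-1$. Define

$$
\psi(s)=s\Psi(s)\begin{bmatrix}u\\ w\end{bmatrix}=s\,\Phi(s)u(s)+s\,\Psi(s)\begin{bmatrix}0\\ e^{-s/2}\phi\end{bmatrix}.
$$

The second expression has no pole at $0$, and the first is $O(s^{2n})$ at infinity. Hence $\psi$ is a real polynomial vector of degree at most $2n$. Consequently $\psi(j\nu)^*M\psi(j\nu)=f(\nu^2)$ for a real polynomial $f$ of degree at most $2n$.

By (6), $f\ge0$ at the delay points. By (4), $f<0$ at the plant points. Moreover, $\psi(0)=\mathrm{col}(0,0,\xi)$ with $A_\Psi\xi=0$, so (4) with $X=0$ gives $f(0)\le0$.

The signs of $f$ thus alternate weakly at $2n+2$ points, and some are strict. Its divided difference of order $2n+1$ at these points is nonzero, which contradicts $\deg f\le2n$. $\square$

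## 6. Examples and Discussion

The regenerative chatter model of Barreau et al. (2020) has $n=4$ and one delay. Their computations up to order $7$ recover the third stability interval only in part. By Theorem 2, order $23$ admits a certificate for every stable pair of gain and delay, however close to the stability boundary. From that order on, any remaining conservatism comes from the choice of multipliers and terminal costs.

No such statement holds for Example 1. Theorem 1 covers every integral inequality that yields an IQC (3) for this filter, including inequalities designed for the particular system.

The obstruction concerns the filter together with the chosen channels. For instance, take $h=2\pi/3$ in Example 1. With its four channels, the least order tends to infinity as $\eta\to0$. Cutting each of the two long channels into three gives a one-speed description of the same dynamics, for which order $11$ always suffices. Such a reduction to one speed is available only for commensurate delays.

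## 7. Conclusion & Perspectives

For transport equations and unrestricted multipliers, the worst-case order of the Legendre filter is linear in the ODE dimension with one speed. With two speeds it is unbounded in fixed dimensions, and its growth has been determined for an explicit family.

Several questions remain open. Theorem 2 leaves a factor of about three between its bounds, and it gives no tractable description of the multipliers whose existence it proves. We also do not know whether the two-speed obstruction persists for incommensurate delays after adding redundant channels, for example by delaying the full ODE state in each of them.
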